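\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\g}{\mathfrak g}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\title{Small-time controllability with one nilpotent input:\\ a parity law on simple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
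\maketitle

\begin{abstract}
We consider the system $\dot q=q(a+ub)$ on a connected simple Lie group with finite centre, where $a$ and $b$ generate the Lie algebra $\g$. Agrachev, Kazandjian and Pozzoli proved that it is small-time controllable for the nilpotent pair in $\sll_2(\R)$ describing the harmonic oscillator. We determine how far this extends when $\g$ is a real form of a complex simple Lie algebra, $b$ is regular nilpotent, and $a$ has a nonzero component on the lowest root. Such a system is always small-time controllable, unless $\g\cong\sll_{2k+1}(\R)$, in which case it never is. In the first case, the least time needed to reach a generic target with $|u|\le M$ has exact order $M^{-1+1/h}\log M$, where $h$ is the Coxeter number. Beyond $\sll_2(\R)$, the usual saturation by conjugation and convexification yields no new good Lie bracket for these systems. The proof uses instead a rescaling and an exponential amplification of its errors.
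\end{abstract}

\section{Introduction}

\subsection{The model}
Throughout the paper $G$ is a connected Lie group with finite centre, whose Lie algebra $\g$ is simple. We write $\kappa$ for the Killing form. Given $a,b\in\g$, we consider the scalar-input system
\begin{equation}\label{eq:sys}
\dot q(t)=q(t)\big(a+u(t)b\big),\qquad q(0)=\id,
\end{equation}
with real piecewise constant controls. The points reached in time at most $T$ with $|u|\le M$ form the set
\[
\A(T,M)=\Big\{e^{t_1(a+u_1b)}\cdots e^{t_k(a+u_kb)}\ \Big|\ k\ge1,\ t_i\ge0,\ \textstyle\sum_i t_i\le T,\ |u_i|\le M\Big\}.
\]

\begin{defi}
The \textbf{minimal time} of $g\in G$ at amplitude $M$ is $T_M(g)=\inf\{T\mid g\in\A(T,M)\}$. System \eqref{eq:sys} is \textbf{small-time controllable} if $T_M(g)\to0$ as $M\to\infty$, for every $g\in G$.
\end{defi}

In other words, every element can be reached exactly, in arbitrarily small time. The rank condition $\Lie\{a,b\}=\g$ is necessary for this.

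\subsection{Good Lie brackets and earlier results}
On compact simple groups, system \eqref{eq:sys} is never small-time controllable (see \cite{AC}). Agrachev, Kazandjian and Pozzoli \cite{AKP} showed that it is small-time controllable on $SL_2(\R)$ and its finite covers when $a,b$ are the standard nilpotent generators. This system is the harmonic oscillator with controlled frequency.

They call $X\in\g$ a \emph{good Lie bracket} if all the elements $e^{vX}$, $v\in\R$, can be approximately reached in arbitrarily small time. Following Agrachev \cite{Ag}, they look for such directions among the limits
\begin{equation}\label{eq:sat}
X=\lim_{k\to\infty}\tau_kX_k,\qquad \tau_k\to0^+,\qquad X_k\in\conv\{\Ad_{e^{vb}}a\mid v\in\R\}+\R b.
\end{equation}
The directions found are added to the inputs, and the procedure is repeated. In $\sll_2(\R)$ it starts because $\ad_b^2a$ is a multiple of $b$, which makes $[b,a]$ good. The recent general criterion of Beauchard and Pozzoli \cite[Theorem 1.13]{BP2} also requires, for a scalar input, that $\ad_b^2a$ be already known to be good.

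For groups of higher rank, the classical sufficient conditions are those of Jurdjevic and Kupka \cite{JK} and of El Assoudi, Gauthier and Kupka \cite{EGK}; see also \cite{SS}. They concern controllability in unrestricted time, and they require $b$ to be strongly regular, hence semisimple. Here $b$ is nilpotent, as in \cite{AKP}, but $\ad_b^3a$ need not vanish.

\subsection{A small-time controllability result with optimal time}
Our first result is a sufficient condition, which comes with matching bounds on the minimal time. We fix any norm on $\g$.

\begin{theorem}\label{thm:main}
Assume that, for some integer $N$,
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $\ad_b^{N+1}=0$ and $\ad_b^N$ has rank one;
\item $\kappa(a,\ad_b^Na)<0$;
\item $\Lie\{a,b\}=\g$.
\end{enumerate}
Then system \eqref{eq:sys} is small-time controllable. More precisely, there are $C_1,C_2>0$ with the following properties.
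\begin{enumerate}[label=\textup{(\roman*)}]
\item For all large $M$, every $g\in G$ with $\|\Ad_g\|\le M$ satisfies $T_M(g)\le C_2M^{-\frac N{N+2}}\log M$.
\item If $\Ad_g$ does not preserve the line $\ad_b^N(\g)$, then $T_M(g)\ge C_1M^{-\frac N{N+2}}\log M$ for all $M$ larger than a constant depending on $g$.
\end{enumerate}
\end{theorem}

The targets excluded in (ii) form a proper closed subgroup. Since $\ad_b$ is skew-symmetric for $\kappa$, condition (H2) forces $N$ to be even. The system of \cite{AKP} on $SL_2(\R)$ has $N=2$. For that oscillator, time-optimal problems with bounded frequency have been studied in detail (see, e.g., \cite{St}); our contribution concerns the other groups.

\subsection{The parity law}
In the next two families the sign in (H2) decides small-time controllability.

\begin{theorem}\label{thm:sl}
Let $G=SL_n(\R)$. Assume that $b$ is nilpotent, with exactly one Jordan block of maximal size $m\ge2$, that $\tr(ab^{m-1})\ne0$, and that $\Lie\{a,b\}=\sll_n(\R)$. Then system \eqref{eq:sys} is small-time controllable if and only if $m$ is even.
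\end{theorem}

For example, let $n\ge3$. The fundamental matrix of
\begin{equation}\label{eq:example}
\dot x_1=ux_2,\quad\dots,\quad\dot x_{n-1}=ux_n,\quad\dot x_n=x_1+x_2
\end{equation}
can be steered to every element of $SL_n(\R)$ in arbitrarily small time if and only if $n$ is even.

A nilpotent element of $\g$ is \emph{regular} if the dimension of its centralizer equals the rank of $\g\otimes\C$. In $\sll_n(\R)$ this means a single Jordan block. Such elements exist exactly in the quasi-split real forms, and in particular in all split ones.

\begin{theorem}\label{thm:reg}
Let $\g$ be a real form of a complex simple Lie algebra with Coxeter number $h$. Assume that $b\in\g$ is regular nilpotent, that $\ad_b^{2h-2}a\neq0$, and that $\Lie\{a,b\}=\g$. Then system \eqref{eq:sys} is small-time controllable if and only if $\g$ is not isomorphic to any $\sll_{2k+1}(\R)$. When it is small-time controllable, the bounds of Theorem \ref{thm:main} hold with $N=2h-2$, that is, with the rate $M^{-1+1/h}\log M$.
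\end{theorem}

The condition $\ad_b^{2h-2}a\neq0$ says that $a$ has a nonzero component on the lowest root. In both theorems the admissible drifts form a nonempty Zariski open set, because every nonzero element of a complex simple Lie algebra belongs to a generating pair \cite{Io}. We do not treat the remaining drifts. We also do not know whether $\kappa(a,\ad_b^Na)>0$ is an obstruction for every $b$ satisfying (H1).

\subsection{The limits of saturation}
For $N>2$, the fast trajectories of Theorem \ref{thm:main} cannot be found through \eqref{eq:sat}.

\begin{theorem}\label{thm:sat}
Assume \textup{(H1)--(H3)} with $N>2$, and set $\W=\R b+\R_{\ge0}\ad_b^Na$. Then $\exp\W$ is a closed abelian semigroup, whose group of invertible elements is $e^{\R b}$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every limit \eqref{eq:sat} belongs to $\W$;
\item let $K\subset G$ be compact, and let $q_k:[0,T_k]\to Ke^{\R b}$ be trajectories of \eqref{eq:sys} with $T_k\to0$ and $q_k(T_k)\to g$. Then $g\in\exp\W$.
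\end{enumerate}
\end{theorem}

Thus every element of $\g$ is a good Lie bracket, although the saturation procedure stops at $\R b$. To reach a point outside a two-dimensional semigroup in vanishing time, trajectories must escape to infinity in $G/e^{\R b}$ and come back. This happens already for \eqref{eq:example} with $n=4$.

\subsection{Consequences for coupled harmonic oscillators}
Let $Q_0,Q_1$ be real quadratic forms on $T^*\R^d$. We consider the Hamiltonian $Q_0+u(t)Q_1$ and the Schr\"odinger equation given by its Weyl quantization.

\begin{theorem}\label{thm:osc}
Assume that $Q_0$ is positive definite, and that the Hamiltonian matrix of $Q_1$ is nilpotent with exactly one Jordan block of maximal size $m\ge2$. Assume also that $Q_0,Q_1$ generate all quadratic forms under Poisson brackets. Then, as $M\to\infty$, each linear symplectic map is obtained exactly as the classical flow, and each metaplectic operator as the quantum propagator, with $|u|\le M$ and in time $O(M^{-1+1/m}\log M)$.
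\end{theorem}

The assumption on $Q_1$ holds, for instance, for $q_1^2$ with $m=2$, and for $q_1^2+\sum_{j<d}p_jq_{j+1}$ with $m=2d$.

\medskip

Section \ref{sec:rescale} introduces the rescaled systems. Sections \ref{sec:main} to \ref{sec:osc} prove Theorems \ref{thm:main} to \ref{thm:osc}, in this order.

\section{Rescaled systems}\label{sec:rescale}

We trade small time for large time by means of a dilation. This idea is used in \cite{BP1,AKP}, where the dilation is first shown to be reachable. Here it is only a change of variables, and the target moves with it. The limit system involves the cyclic elements of \cite{Ko,EKV}. It will give us a copy of $SL_2$ attached to a long root, the subgroup which also underlies \cite{JK,EGK,SS}.

We recall three standard facts; see \cite[Lemma 6.2]{JS} for (a), and Krener's theorem, its proof and its corollary in \cite[Section 8.1]{AS} for (b) and (c).

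\begin{prop}\label{prop:standard}
Let $G'$ be a connected Lie group of dimension $D$, with Lie algebra $\g'$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a family generates $\g'$, the corresponding one-parameter subgroups generate $G'$.
\item If $\Lie\{a,b\}=\g'$, there are $u_1,\dots,u_D\in\{0,1\}$ such that the map
\[
\Psi(t)=e^{t_1(a+u_1b)}\cdots e^{t_D(a+u_Db)}
\]
has invertible differential at some $t^*\in(0,\infty)^D$.
\item If $\Lie\{a,b\}=\g'$ and the attainable set of \eqref{eq:sys} is dense in $G'$, then it equals $G'$.
\end{enumerate}
\end{prop}

\subsection{The dilation}
Assume (H1). By the Jacobson--Morozov theorem, $b$ belongs to an $\sll_2$-triple in $\g$, with semisimple element $c$ such that $[c,b]=2b$. The representation theory of $\sll_2$ gives
\[
\g=\bigoplus_{|j|\le N}\g_j,\qquad \g_j=\ker(\ad_c-j),\qquad N\ge2.
\]
The map $\ad_b^N$ sends $\g_{-N}$ isomorphically onto $\g_N$ and vanishes on the other summands. Hence $\g_{\pm N}$ are lines. We use a Euclidean norm for which the $\g_j$ are orthogonal.

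Let $E$ be the component of $a$ in $\g_{-N}$. Since $\kappa(\g_i,\g_j)=0$ for $i+j\ne0$,
\begin{equation}\label{eq:sign}
\kappa(a,\ad_b^Na)=\kappa(E,\ad_b^NE)=N!\,\kappa(E,\Ad_{e^b}E).
\end{equation}

For $0<\e\le1$ put $\delta_\e=e^{(\log\e)c}$, so that $\Ad_{\delta_\e}$ acts on $\g_j$ by $\e^j$. Define
\[
a_\e=\e^N\Ad_{\delta_\e}a=E+O(\e),\qquad a_0=E.
\]
Let $\A_\e(T,M)$ be defined as $\A(T,M)$, with $a_\e$ in place of $a$. From $\e^N\Ad_{\delta_\e}(a+ub)=a_\e+\e^{N+2}ub$ we get
\begin{equation}\label{eq:scaling}
\delta_\e\,\A(\e^NT,\e^{-N-2}M)\,\delta_\e^{-1}=\A_\e(T,M).
\end{equation}

\subsection{The limit system}
Until the end of Section \ref{sec:main} we assume (H1)--(H3). The first lemma is a standard computation with extremal elements (cf.\ \cite{CSUW}), in which we keep track of signs.

\begin{lemma}\label{lem:triple}
There is a negative multiple $F$ of $\Ad_{e^b}E$ such that $H=[E,F]$ satisfies $[H,E]=2E$ and $[H,F]=-2F$. With $V_j=\ker(\ad_H-j)$, one has
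\[
\g=V_{-2}\oplus V_{-1}\oplus V_0\oplus V_1\oplus V_2,\qquad V_2=\R E,\qquad V_{-2}=\R F.
\]
\end{lemma}

\begin{proof}
By (H2) and \eqref{eq:sign}, $E\neq0$. The map $\ad_E^2$ lowers degrees by $2N$. It therefore vanishes on $\g_j$ for $j<N$ and sends the line $\g_N$ into $\R E$. So there is $\gamma\in\R$ such that
\begin{equation}\label{eq:extremal}
\ad_E^2x=-\gamma\,\kappa(E,x)E\qquad(x\in\g).
\end{equation}
Embed the nilpotent element $E$ in any $\sll_2$-triple $(E,H_0,F_0)$. Then $\ad_E^2F_0=-2E$ and $2\kappa(E,F_0)=\kappa(H_0,H_0)>0$. Hence $\gamma>0$.

Identity \eqref{eq:extremal} remains true, with the same $\gamma$, when $E$ is replaced by any multiple of $\Ad_{e^b}E$. Let $F$ be the multiple for which $\gamma\kappa(E,F)=2$. It is a negative multiple, by (H2) and \eqref{eq:sign}. Then $[H,E]=-\ad_E^2F=2E$ and $[H,F]=\ad_F^2E=-2F$.

Finally, $\ad_E^2$ has rank one. As a module over this triple, $\g$ is thus the sum of $\Span\{E,H,F\}$ and of irreducible modules of dimension at most two.
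\end{proof}

Let $S\subset G$ be the connected subgroup with Lie algebra $\Span\{E,H,F\}$.

\begin{lemma}\label{lem:limit}
There is $M_0\ge1$ such that $S\subset\bigcup_{T>0}\A_0(T,M_0)$.
\end{lemma}

\begin{proof}
Let $G'\supset S$ be the connected subgroup with Lie algebra $\Lie\{E,b\}$, endowed with its own Lie group topology. Let $\Gamma$ be the closure in $G'$ of the attainable set of $\dot q=q(E+ub)$, with no bound on $u$.

The closed semigroup $\Gamma$ contains $e^{\R b}$ and $e^{tE}$ for $t\ge0$. By conjugation and Lemma \ref{lem:triple}, it contains $e^{-tF}$ for $t\ge0$. By the Lie product formula, it contains $e^{t(E-\lambda^2F)}$ for $t\ge0$ and $\lambda>0$.

The operator $\ad_{E-\lambda^2F}$ is semisimple, with eigenvalues in $i\lambda\Z$. As the centre of $G$ is finite, $t\mapsto e^{t(E-\lambda^2F)}$ is periodic, so $\Gamma$ contains this whole one-parameter group. These groups generate $S$. In particular $\Gamma\supset e^{\R E}$, and hence $\Gamma=G'$. By Proposition \ref{prop:standard}(c), the attainable set itself is $G'$.

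By Proposition \ref{prop:standard}(b), the set attainable with $|u|\le1$ has an interior point $g$ in $G'$. The element $g^{-1}$ is reached by a control bounded by some $M_0\ge1$. So the semigroup attainable with $|u|\le M_0$ contains a neighbourhood of the identity in $G'$, and it equals $G'$.
\end{proof}

From now on we write
\[
\B_\e(T)=\A_\e(T,M_0),\qquad L_\e=\log(1/\e).
\]
These sets increase with $T$, and $\B_\e(T)\B_\e(T')\subset\B_\e(T+T')$. Applying the controls of Lemma \ref{lem:limit} with the drift $a_\e=E+O(\e)$, we obtain:
\begin{equation}\label{eq:approxS}
\text{for each $s\in S$ there are $T>0$ and $s_\e\in\B_\e(T)$ with $\operatorname{dist}(s_\e,s)=O(\e)$.}
\end{equation}

\subsection{A ball of polynomial size}
The group $G'$ may be much smaller than $G$, so the rank condition may be lost at $\e=0$. The next lemma shows that it degenerates at most polynomially.

\begin{lemma}\label{lem:ball}
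There are $\nu>0$ and elements $\rho_\e\to\id$ such that, for small $\e$, one has $\rho_\e e^x\in\B_\e(1)$ whenever $x\in\g$ and $|x|\le\e^\nu$.
\end{lemma}

\begin{proof}
Take $\Psi$ and $t^*$ from Proposition \ref{prop:standard}(b), for the original pair $a,b$. The Jacobian determinant of $\Psi$ at $st^*$, computed in a left-invariant frame, is analytic in $s\in\R$ and nonzero at $s=1$. Hence $\|D\Psi(st^*)^{-1}\|\le s^{-k}$ for some integer $k\ge1$ and all small $s>0$.

For small $s$, the ball of centre $st^*$ and radius $s^{k+1}$ lies in $(0,\infty)^D$. On this ball $D\Psi$ varies by $O(s^{k+1})$. By the inverse function theorem, its image contains $\Psi(st^*)e^y$ for all $|y|\le s^{2k+2}$. These points belong to $\A(Cs,1)$.

Choose $s=\e^{N+1}$ and $\rho_\e=\delta_\e\Psi(st^*)\delta_\e^{-1}$. By \eqref{eq:scaling}, $\rho_\e\exp(\Ad_{\delta_\e}y)\in\B_\e(C\e)$ for the same $y$. In particular $\rho_\e\to\id$. Since $\|\Ad_{\delta_\e}^{-1}\|=\e^{-N}$, we can take $\nu=(N+1)(2k+2)+N$.
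\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Amplification}
We first put the approximations of $e^{\pm H}$ in normal form. Consider the maps
\[
(x,z)\mapsto e^xe^{\pm H+z}e^{-x},\qquad x\in\bigoplus_{j\ne0}V_j,\quad z\in V_0.
\]
Their differentials at the origin, $(x,z)\mapsto(e^{\mp\ad_H}-1)x+z$, are invertible. By \eqref{eq:approxS} there are thus $T_0>0$ and, for small $\e$, elements $\alpha^\pm_\e\in\B_\e(T_0)$ such that
\begin{equation}\label{eq:normal}
\alpha_\e^\pm=p_\e^\pm\,e^{\pm H+z_\e^\pm}\,(p_\e^\pm)^{-1},\qquad p_\e^\pm\to\id,\qquad z_\e^\pm\in V_0,\qquad z_\e^\pm=O(\e).
\end{equation}
Powers of order $L_\e$ of these elements will magnify the ball of Lemma \ref{lem:ball} to unit size.

\begin{prop}\label{prop:amp}
For every compact set $K\subset G$ there is $C>0$ such that $K\subset\B_\e(CL_\e)$ for all small $\e$.
\end{prop}

\begin{proof}
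Otherwise there is a sequence $\e_k\to0$ with
\begin{equation}\label{eq:contra}
K\not\subset\B_{\e_k}(kL_{\e_k}).
\end{equation}
We abbreviate the index $\e_k$ by $k$. Call a sequence $(g_k)$ \emph{admissible} if $g_k\in\B_k(CL_k)$ for some $C$ and all large $k$. The limits of convergent admissible sequences form a semigroup $\Sigma$, which contains $S$ by \eqref{eq:approxS}. Set
\[
\Lambda=\Sigma\cap\Sigma^{-1},\qquad U=\Span\{x\in V_1\mid e^x\in\Sigma\}.
\]
Passing to a subsequence preserves \eqref{eq:contra} and can only enlarge $\Sigma$ and $U$. As $V_1$ has finite dimension, we may assume that \emph{no further subsequence enlarges $U$}.

\smallskip
\emph{Step 1: smooth families of reachable points.}
On $V_1$, the element $e^{tH}\in S$ acts by $e^t$ and the element $e^{\pi(E-F)}\in S$ acts by $-1$. Conjugating by them, we see that
\begin{equation}\label{eq:lines}
x\in V_1,\quad e^x\in\Sigma\quad\Longrightarrow\quad e^{\R x}\subset\Lambda.
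\end{equation}
The space $I=\Span\{\Ad_gE\mid g\in\Lambda\}$ is invariant under the group $\Lambda$. It therefore contains $E$, then $H=-[F,E]$, and then $x=-[x,H]$ for each $x$ as in \eqref{eq:lines}. So $I\supset U\oplus V_2$.

Choose a basis $Y_i=\Ad_{g_i}E$ of $I$, with $g_1,\dots,g_r\in\Lambda$. Choose admissible sequences $g_{i,k}\to g_i$ and $g'_{i,k}\to e^{-E}g_i^{-1}$. For $y=\sum_it_iY_i$ with $|t_i|<1$, put
\[
\Phi_k(y)=\prod_{i=1}^r g_{i,k}\,e^{(1+t_i)a_{\e_k}}\,g'_{i,k}.
\]
These maps take values in $\B_k(CL_k)$, for a fixed $C$ and all large $k$. They converge in $C^1$ to $\Phi(y)=\prod_ie^{t_iY_i}$. We have $\Phi(0)=\id$, and $D\Phi(0)$ is the inclusion of $I$ in $\g$.

\smallskip
\emph{Step 2: an error transverse to $U$.}
Suppose that $V_1=U\oplus W$ with $W\ne0$. In Steps 2 and 3 we use a Euclidean norm for which $W$ is orthogonal to $U\oplus V_2$, and we increase $\nu$ so that Lemma \ref{lem:ball} still holds. We claim that there is an admissible sequence $(\sigma_k)$ such that
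\begin{equation}\label{eq:error}
(p_k^+)^{-1}\sigma_kp_k^-=\exp(x_k+x_k'),\qquad x_k\in W,\quad x_k'\in V_0\oplus V_{-1}\oplus V_{-2},
\end{equation}
where $x_k\to0$, $x_k'\to0$ and $|x_k|\ge\e_k^\nu/4$.

Let $\Pi$ be the projection of $\g$ onto $V_1\oplus V_2$ along the other $V_j$. For small $y\in U\oplus V_2$ and $w\in W$, define
\[
\Theta_k(y+w)=\Pi\log\big((p_k^+)^{-1}\,\Phi_k(y)\,\rho_ke^w\,p_k^-\big).
\]
Near the origin of $V_1\oplus V_2$, these maps converge in $C^1$ to $\Pi\log(\Phi(y)e^w)$. The limit vanishes at $0$ and its differential there is the identity. So $\Theta_k(0)\to0$, and $\|D\Theta_k-\mathrm{Id}\|\le1/2$ on a fixed ball for large $k$.

Let $\Theta_k'$ be the component of $\Theta_k$ in $U\oplus V_2$. For $|w|\le\e_k^\nu$, the map $y\mapsto y-\Theta_k'(y+w)$ is $\frac12$-Lipschitz on a fixed ball, and its value at $0$ tends to zero uniformly in $w$. It has a fixed point $y_k(w)$, which also tends to zero uniformly. By construction, $\Theta_k(y_k(w)+w)\in W$.

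Apply this to $w=0$ and to some $w$ of norm $\e_k^\nu$. The two points $y_k(w)+w$ are at distance at least $\e_k^\nu$, so their images under $\Theta_k$ are at distance at least $\e_k^\nu/2$. One of the images thus has norm at least $\e_k^\nu/4$. For the corresponding $w$, set $\sigma_k=\Phi_k(y_k(w))\rho_ke^w$. This sequence is admissible by Step 1 and Lemma \ref{lem:ball}, and it tends to $\id$. The claim follows.

\smallskip
\emph{Step 3: $U=V_1$.}
Still assuming $W\ne0$, choose integers $n_k\ge0$ with $1\le e^{n_k}|x_k|<e$. The lower bound on $|x_k|$ gives $n_k=O(L_k)$. Hence the sequence $(\alpha_k^+)^{n_k}\sigma_k(\alpha_k^-)^{n_k}$ is admissible. Since $z_k^\pm$ commutes with $H$, formulas \eqref{eq:normal} and \eqref{eq:error} give
\[
(\alpha_k^+)^{n_k}\sigma_k(\alpha_k^-)^{n_k}
=p_k^+e^{n_kz_k^+}\,\exp\big(e^{n_k}x_k+e^{n_k\ad_H}x_k'\big)\,e^{n_kz_k^-}(p_k^-)^{-1}.
\]
Here $n_kz_k^\pm=O(\e_kL_k)\to0$. Also $e^{n_k\ad_H}x_k'\to0$, because $x_k'$ has no component of positive weight. Along a subsequence, the product therefore converges to $e^x$ with $x\in W$ and $|x|\ge1$. This subsequence enlarges $U$, which is impossible. Hence $U=V_1$.

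\smallskip
\emph{Step 4: conclusion.}
The subalgebra generated by $E$, $F$ and $V_1$ contains $V_{-1}=[F,V_1]$. It is thus the subalgebra generated by the $V_j$ with $j\ne0$. It is normalized by $V_0$, so it is an ideal, and it equals $\g$. By \eqref{eq:lines} and Proposition \ref{prop:standard}(a), $\Lambda=G$.

It follows that $I=\g$, so $\Phi$ is a local diffeomorphism at $0$. By $C^1$ convergence, the images of the $\Phi_k$ contain a fixed neighbourhood $\mathcal O$ of $\id$ for large $k$. Since $G$ is connected, $K\subset\mathcal O^l$ for some $l$. Then $K\subset\B_k(lCL_k)$ for large $k$, which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Proof of the upper bound}
We show that for every $R>0$ there is $C>0$ such that, for small $\e$,
\begin{equation}\label{eq:large}
\|\Ad_g\|\le\e^{-R}\quad\Longrightarrow\quad g\in\B_\e(CL_\e).
\end{equation}

Consider first $e^{tH}$ with $|t|=O(L_\e)$. Let $n$ be the integer part of $|t|$, and let $\pm$ be the sign of $t$. By \eqref{eq:normal},
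\[
e^{tH}=\Big(e^{(t\mp n)H}e^{-nz_\e^\pm}(p_\e^\pm)^{-1}\Big)\,(\alpha_\e^\pm)^n\,p_\e^\pm.
\]
The first and last factors stay in a fixed compact set. By Proposition \ref{prop:amp}, $e^{tH}\in\B_\e(CL_\e)$.

Next we use a Cartan decomposition $G=K_0\exp(\mathfrak a)K_0$ (see \cite[Chapters VI and VII]{Kn}). The group $K_0$ is compact because the centre of $G$ is finite. We may assume $H\in\mathfrak a$, since $\ad_H$ is diagonalizable over $\R$. As $\g$ is simple, the Weyl group acts irreducibly on $\mathfrak a$. So $\mathfrak a$ has a basis made of $K_0$-conjugates of $H$, and every $g\in G$ can be written as
\[
g=k_0e^{t_1H}k_1\cdots e^{t_lH}k_l,\qquad k_i\in K_0,\quad l=\dim\mathfrak a,\quad |t_i|\le C(1+\log\|\Ad_g\|).
\]
The previous case and Proposition \ref{prop:amp}, applied to $K_0$, now give \eqref{eq:large}.

Given a large $M$, define $\e$ by $M=M_0\e^{-N-2}$. If $\|\Ad_g\|\le M$, then $\|\Ad_{\delta_\e g\delta_\e^{-1}}\|=O(\e^{-3N-2})$. By \eqref{eq:large} and \eqref{eq:scaling}, $g\in\A(C\e^NL_\e,M)$. This proves (i), and hence small-time controllability.

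\subsection{Proof of the lower bound}
Let $g\in\A(T,M)$ with $M\ge1$, and put $\e=M^{-1/(N+2)}$. By \eqref{eq:scaling}, $\delta_\e g\delta_\e^{-1}\in\A_\e(\e^{-N}T,1)$. The drifts $a_\e$ are bounded, so
\[
\|\Ad_{\delta_\e g\delta_\e^{-1}}\|\le\exp(C\e^{-N}T),
\]
with $C$ depending only on $a$ and $b$.

Suppose that $\Ad_g$ does not preserve $\ad_b^N(\g)=\g_N$. Then it has a nonzero block from $\g_N$ to some $\g_j$ with $j<N$. Conjugation by $\delta_\e$ multiplies this block by $\e^{j-N}\ge\e^{-1}$. Hence $CT\ge\e^N(L_\e-C_g)$ for a constant $C_g$, which gives (ii). \qed

\section{Proof of Theorem \ref{thm:sl}}\label{sec:sl}

The matrix $b^{m-1}$ has rank one, and $b^m=0$. By the binomial formula, $\ad_b^{2m-1}=0$ and
\begin{equation}\label{eq:top}
\ad_b^{2m-2}x=(-1)^{m-1}\tbinom{2m-2}{m-1}\,b^{m-1}xb^{m-1}=(-1)^{m-1}\tbinom{2m-2}{m-1}\tr(xb^{m-1})\,b^{m-1}.
\end{equation}

\subsection{Blocks of even size}
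By \eqref{eq:top}, (H1) holds with $N=2m-2$. Moreover $\kappa(a,\ad_b^Na)$ is a positive multiple of $(-1)^{m-1}\big(\tr(ab^{m-1})\big)^2$. If $m$ is even, Theorem \ref{thm:main} applies.

\subsection{Blocks of odd size}
The next proposition completes the proof.

\begin{prop}\label{prop:odd}
Under the assumptions of Theorem \ref{thm:sl}, let $m$ be odd, and let $\xi$ be a unit vector spanning the image of $b^{m-1}$. There is $T_*>0$ such that $\langle g\xi,\xi\rangle>0$ for all $M$ and all $g\in\A(T_*,M)$ if $\tr(ab^{m-1})>0$. If $\tr(ab^{m-1})<0$, the same holds with $g^{-1}\xi$ in place of $g\xi$.
\end{prop}

\begin{proof}
Replacing $a$ by $-a$ replaces $\A(T,M)$ by its inverse, so we may assume $\tr(ab^{m-1})>0$. Write $b^{m-1}x=\lambda(x)\xi$ with a linear form $\lambda$. Then $\lambda(a\xi)>0$ and $b\xi=0$.

For $\eta>0$, define the closed convex cones
\[
\mathcal K_\eta=\{x\in\R^n\mid |x-\langle x,\xi\rangle\xi|\le\eta\langle x,\xi\rangle\},\qquad
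\mathcal C_\eta=\{x\mid e^{vb}x\in\mathcal K_\eta\text{ for all }v\in\R\}.
\]
The cone $\mathcal C_\eta$ contains $\xi$ and is invariant under $e^{\R b}$. We show that the drift opens these cones at bounded speed.

Choose $\eta_0\in(0,1]$ so small that $\lambda(ax)>0$ for all nonzero $x\in\mathcal K_{2\eta_0}$. As $|v|\to\infty$,
\[
(m-1)!\,v^{1-m}e^{vb}ax\longrightarrow\lambda(ax)\xi,
\]
uniformly on unit vectors $x$. Since $m$ is odd, $v^{m-1}>0$ for both signs of $v$. Hence there is $R>0$ such that
\begin{equation}\label{eq:far}
e^{vb}ax\in\mathcal K_{\eta_0}\qquad\text{for all }|v|\ge R\text{ and }x\in\mathcal K_{2\eta_0}.
\end{equation}

Let $\eta\in[\eta_0,2\eta_0]$, $x\in\mathcal C_\eta$ and $s\ge0$. If $|v|\ge R$, then $e^{vb}(x+sax)\in\mathcal K_\eta$ by \eqref{eq:far} and convexity. If $|v|\le R$, put $y=e^{vb}x\in\mathcal K_\eta$. Then
\[
e^{vb}(x+sax)=y+s\,(e^{vb}ae^{-vb})y,
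\]
and the last term has norm at most $Cs\langle y,\xi\rangle$. This vector therefore lies in $\mathcal K_{\eta+C's}$ for $s\le s_0$, where $C',s_0>0$ do not depend on $x$, $v$ or $\eta$. We have shown that
\[
(\id+sa)\,\mathcal C_\eta\subset\mathcal C_{\eta+C's}\qquad(0\le s\le s_0).
\]

Now $e^{t(a+ub)}=\lim_k\big(e^{tub/k}(\id+ta/k)\big)^k$. For every $u\in\R$, this matrix thus maps $\mathcal C_\eta$ into $\mathcal C_{\eta+C't}$, provided that $\eta+C't\le2\eta_0$. With $T_*=\eta_0/C'$, every $g\in\A(T_*,M)$ sends $\xi$ to a nonzero vector of $\mathcal K_{2\eta_0}$.
\end{proof}

This obstruction need not persist in large time. For $n=3$, let $b=\mathbf e_{12}+\mathbf e_{23}$ and $a=\mathbf e_{31}-\mathbf e_{13}$, where $\mathbf e_{ij}$ are the elementary matrices. This pair generates $\sll_3(\R)$ and its drift is periodic. The system is thus controllable, but not in small time.

\subsection{The example}
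In \eqref{eq:example} we have $b=\sum_i\mathbf e_{i,i+1}$ and $a=\mathbf e_{n1}+\mathbf e_{n2}$, so $m=n$ and $\tr(ab^{n-1})=1$. It remains to check the rank condition.

Let $\xi_1,\dots,\xi_n$ be the standard basis. Every nonzero $b$-invariant subspace of $\C^n$ contains $\xi_1$, and $a\xi_1=\xi_n$ is cyclic for $b$. So the pair acts irreducibly. An irreducible subalgebra of $\sll_n(\C)$ containing a matrix of rank one is either $\sll_n(\C)$ or the algebra of a symplectic form $\omega$ \cite{GQS}.

In the second case, $a$ would be a multiple of $x\mapsto\omega(\xi_n,x)\xi_n$. Both $\omega(\xi_n,b^{n-1}\xi_n)$ and $\omega(\xi_n,b^{n-2}\xi_n)$ would then be nonzero. This is impossible, since $\omega(x,b^{2j}x)=(-1)^j\omega(b^jx,b^jx)=0$.

\section{Proof of Theorem \ref{thm:reg}}

Suppose first that $\g=\sll_n(\R)$ with $n$ odd. Then $b$ is a single Jordan block, $h=n$, and $\tr(ab^{n-1})\ne0$ by \eqref{eq:top}. The group $SL_n(\R)$ has trivial centre, so it is a quotient of $G$. Small-time controllability passes to quotients, and Theorem \ref{thm:sl} excludes it.

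For every other $\g$ we verify (H1) and (H2). Let $c$ and $\g_j$ be defined by an $\sll_2$-triple through $b$, as in Section \ref{sec:rescale}. We use Kostant's description of this grading \cite{Ko}. The space $\g_0\otimes\C$ is a Cartan subalgebra. For a suitable basis of simple roots, $\g_{2j}\otimes\C$ ($j\neq0$) is the sum of the root spaces of height $j$, and $b=\sum_ie_i$ is a sum of nonzero vectors, one in each simple root space. The highest root is the only root of height $h-1$. Hence (H1) holds with $N=2h-2$, and $E\ne0$ by assumption.

Complete the $e_i$ to Chevalley generators $e_i,f_i$. They generate over $\R$ a split form $\g_s$. Let $\sigma$ and $\sigma_s$ be the conjugations of $\g\otimes\C$ with respect to $\g$ and $\g_s$. Since $\sigma$ fixes $b$ and $c$, it permutes the $e_i$, and it permutes the $f_i$ in the same way. So $\vartheta=\sigma\sigma_s$ is a diagram automorphism of order at most two, and $\vartheta=\mathrm{Id}$ only if $\g=\g_s$.

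The automorphism $\vartheta$ fixes $b$ and $c$. It therefore acts on the two lines $\g_{\pm N}\otimes\C$ by the same sign $\chi$. If $\vartheta=\mathrm{Id}$, then $\chi=1$. Otherwise there are two cases.
\begin{itemize}
\item In type $A_{n-1}$, $-\vartheta$ is the restriction of an anti-automorphism of the matrix algebra, which sends $b$ to $-b$. So $\vartheta(b^{n-1})=(-1)^nb^{n-1}$ and $\chi=(-1)^n$.
\item In types $D_n$ and $E_6$, the fixed subalgebra has type $B_{n-1}$ and $F_4$, respectively. It has the same Coxeter number $h$, and $b$ is regular in it. So it contains $\g_N$, and $\chi=1$.
\end{itemize}
The Coxeter number is odd only in type $A_{2k}$, where we have excluded the split form. In all remaining cases, therefore, $\chi=(-1)^h$.

Write $E=\zeta E_s$, where $\zeta\in\C\setminus\{0\}$ and $E_s\in\g_s$ is a lowest root vector. From $\sigma E=E$ we get $\zeta=\chi\bar\zeta$, that is, $\zeta^2=\chi|\zeta|^2$. The vector $Y=\ad_b^{h-1}E_s$ is a nonzero element of the split Cartan subalgebra of $\g_s$, so $\kappa(Y,Y)>0$. By \eqref{eq:sign},
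\[
\kappa(a,\ad_b^Na)=(-1)^{h-1}\zeta^2\kappa(Y,Y)=-|\zeta|^2\kappa(Y,Y)<0.
\]
Theorem \ref{thm:main} applies, with $N/(N+2)=1-1/h$. \qed

\section{Proof of Theorem \ref{thm:sat}}

Put $Z=\ad_b^Na/N!\in\g_N$. The elements $b$ and $Z$ commute, and they are independent because $N>2$. We have
\[
\Ad_{\exp(vb+\theta Z)}c=c-2vb-N\theta Z.
\]
So $(v,\theta)\mapsto\exp(vb+\theta Z)$ is a proper injective homomorphism from $\R^2$ to $G$. This gives the assertions on $\exp\W$. Recall that $N$ is even, and note that
\begin{equation}\label{eq:poly}
\Ad_{e^{vb}}a=v^NZ+r(v),\qquad |r(v)|\le C(1+|v|^{N-1}).
\end{equation}

(i) There are positive measures $\mu_k$ on $\R$, of mass $\tau_k$, and real numbers $w_k$ such that
\[
\tau_kX_k=\theta_kZ+w_kb+\int r\,d\mu_k,\qquad\theta_k=\int v^Nd\mu_k\ge0.
\]
By H\"older's inequality,
\begin{equation}\label{eq:holder}
\int|r|\,d\mu_k\le C\big(\tau_k+\tau_k^{1/N}\theta_k^{1-1/N}\big).
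\end{equation}
The component of $\tau_kX_k$ in $\g_N$ is bounded, and $b$ does not contribute to it. Hence $\theta_k$ is bounded, the right-hand side of \eqref{eq:holder} tends to zero, and the limit lies in $\W$.

(ii) Let $u_k$ be the control of $q_k$. Set $v_k(t)=\int_0^tu_k$ and $\theta_k(t)=\int_0^tv_k^N$, and write
\[
q_k(t)=p_k(t)\,e^{\theta_k(t)Z}e^{v_k(t)b}.
\]
By \eqref{eq:poly}, $\dot p_k=p_k\Ad_{e^{\theta_kZ}}r(v_k)$ and $p_k(0)=\id$.

By properness, the set $Ke^{\R b}$ is closed and misses $e^{\theta_*Z}$ for some $\theta_*>0$. Let $t_k$ be the largest time in $[0,T_k]$ with $\theta_k(t_k)\le\theta_*$. As in \eqref{eq:holder}, $\int_0^{t_k}|r(v_k)|\to0$, so $p_k(t_k)\to\id$.

If $t_k<T_k$ for infinitely many $k$, then along these indices the points $q_k(t_k)e^{-v_k(t_k)b}\in Ke^{\R b}$ converge to $e^{\theta_*Z}$, which is impossible. Hence $t_k=T_k$ for large $k$. Then $g$ is the limit of the points $p_k(T_k)^{-1}q_k(T_k)$ of the closed set $\exp\W$. \qed

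\section{Proof of Theorem \ref{thm:osc}}\label{sec:osc}

Let $a,b\in\mathfrak{sp}_{2d}(\R)$ be the Hamiltonian matrices of $Q_0,Q_1$, and let $\omega$ be the symplectic form. The bilinear form $\omega(b^{m-1}x,y)$ has rank one. For odd $m$ it would be skew-symmetric, and so of even rank. Hence $m$ is even, the form is symmetric, and $b^{m-1}x=\pm\omega(\xi,x)\xi$ for some $\xi\ne0$. It follows that
\[
|\tr(ab^{m-1})|=|\omega(\xi,a\xi)|=2Q_0(\xi)>0.
\]
The Killing form of $\mathfrak{sp}_{2d}(\R)$ is a positive multiple of the trace form. So \eqref{eq:top} gives (H1) and (H2) with $N=2m-2$, and (H3) is assumed.

Theorem \ref{thm:main} applies to $Sp_{2d}(\R)$ and to its metaplectic double cover. On the first group, $\A(T,M)$ is the set of classical flow maps obtained in time at most $T$ with $|u|\le M$. On the second, we pass to the Schr\"odinger equation as in \cite{AKP}. The metaplectic representation sends $e^{t(a+ub)}$ to the propagator at time $t$ of the Weyl quantization of $Q_0+uQ_1$ \cite[Chapter 4]{Fo}. It therefore sends $\A(T,M)$ onto the corresponding set of quantum propagators. \qed

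\end{document}
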